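# Checksums and calibration of conformal predictors under stationary data-dependent feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line conformal prediction for i.i.d. examples when the data determines when labels are requested and when they arrive. The teacher may have arbitrary memory. We assume that it is stationary and ergodic, that it requests a label before seeing the example, and that the delays and the gaps between requests have finite means. We prove that all randomised conformal predictors are calibrated in probability under such a teacher if and only if every non-trivial checksum of the training set averages to zero over time. Whenever some predictor fails, so does a version of the parity predictor of Nouretdinov and Vovk on a compact abelian group. We also characterise the predictors that are calibrated under all such teachers. Finally, discarding the labels with numbers $m_1<m_2<\cdots$, a fixed set of density zero, guarantees calibration for all predictors and all such teachers if and only if $m_{j+1}/m_j\to1$.

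## Contents

1. Introduction
2. Randomised TCM
3. Stationary teachers
4. Reduction to a checksum
5. Proof that the checksum condition is sufficient
6. Proof that the checksum condition is necessary
7. Proofs of Theorems 2 and 3
8. Sparse feedback

## 1 Introduction

We consider set prediction in which the supply of labels reacts to the data. A positive case may be reported sooner than a negative one, a difficult case may hold up a queue, and a batch of labels may be released only when it contains enough positive cases. We first recall what is known about limited feedback and then describe what changes.

*Transductive Confidence Machine* (TCM), now usually called the full conformal predictor, turns any symmetric measure of strangeness into a set predictor. For i.i.d. examples and immediate feedback, its randomised version (rTCM) errs independently at each step with a chosen probability $\delta$ [14]. It is therefore *calibrated*: its frequency of errors tends to $\delta$.

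Nouretdinov and Vovk [9] considered labels given at steps $n_1<n_2<\cdots$ fixed in advance. They proved that calibration in probability is guaranteed exactly when $n_k/n_{k-1}\to1$; see also [12, 15]. Their counterexample is a machine whose error probability depends on the parity of its training labels. Bian and Barber [1] used sums modulo a large integer to show that the error probability given the training set can be close to 1 with probability close to $\delta$. Liang and Barber [8] excluded such behaviour for stable algorithms and slightly inflated prediction sets. Another line of work adjusts a threshold after each observed error [4], and has been extended to fixed delays [2] and to bounded outcome-dependent delays [13]. None of these results says which data-dependent feedback is safe for TCM itself.

We answer this question for stationary teachers, defined in §3, with no assumption on the measure of strangeness or on the distribution of the examples. The answer shows that modular sums are more than a convenient source of counterexamples.

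- A stationary teacher can miscalibrate some rTCM if and only if its timing follows a modular sum, or *checksum*, of the training examples (Theorem 1). In particular, label-dependent delays and stable priority queues with finite mean delay are harmless (Corollary 1).
- An rTCM can be miscalibrated by some stationary teacher if and only if its conditional error probability correlates with a checksum (Theorem 2).
- Every rTCM becomes calibrated under every stationary teacher if it discards slightly more than logarithmically many labels, at suitable fixed positions (Theorem 3). The exact condition on the *discarded* labels is the condition of [9] on the *given* labels.

All three results rest on a structure theorem (Theorem 4). It replaces the teacher's memory, however complicated, by a random walk on a compact abelian group. The results concern convergence in probability and give no rates.

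The proofs borrow several ideas. We use the ghost sequence of [9, 12] and the backward exchangeability argument of [14]. We also use symmetric $\sigma$-algebras (cf. [10]), the compact-operator method for finding eigenfunctions (cf. [3]), and the construction of a group from eigenfunctions [5]. Theorem 4 is similar in spirit to the reductions of streaming algorithms to linear sketches [6, 7], which we do not use.

## 2 Randomised TCM

Examples $z=(x,y)$ belong to a standard Borel space $\mathbf Z=\mathbf X\times\mathbf Y$. Fix a distribution $P$ on $\mathbf Z$ and a significance level $\delta\in(0,1)$. A *bag* is a finite multiset of examples, and $B-z$ is the bag $B$ with one copy of $z$ removed.

An rTCM is specified by a measurable real-valued *alpha function* $A(B,z)$. The members of a bag $B=\{\zeta_1,\dots,\zeta_k\}$ receive the scores $\alpha_i=A(B-\zeta_i,\zeta_i)$. Suppose the training bag is $\{\zeta_1,\dots,\zeta_{k-1}\}$ and the new object is $x$. A label $y$ belongs to the prediction set when, for $\zeta_k=(x,y)$,

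$$\#\{i:\alpha_i>\alpha_k\}+\theta\,\#\{i:\alpha_i=\alpha_k\}>k\delta .$$

Here $\theta$ has the uniform distribution $U$ on $[0,1]$.

Let $p(B,z)$ be the probability, over $\theta$, of an error on the example $z$ when the training bag is $B$. The conditional error probability is

$$d(B)=\int p(B,z)\,P(dz).$$

For $B=\{\zeta_1,\dots,\zeta_k\}$ put $p_i=p(B-\zeta_i,\zeta_i)$. If $a$ scores exceed $\alpha_i$ and $b$ scores equal it, then $p_i$ is $(k\delta-a)/b$ truncated to $[0,1]$. Summing over the groups of equal scores gives

$$0\le p_i\le1,\qquad \frac1k\sum_{i=1}^kp_i=\delta. \tag{1}$$

Writing $\beta_ip_i=tp_i+(\beta_i-t)p_i$, we deduce that for all real $\beta_1,\dots,\beta_k$,

$$\frac1k\sum_{i=1}^k\beta_ip_i\le\min_{t\in\mathbb R}\Big\{\delta t+\frac1k\sum_{i=1}^k(\beta_i-t)^+\Big\} \tag{2}$$

(cf. [11]). Equality holds for $\beta_i=\alpha_i$, since there is a $t$ such that $p_i=1$ when $\alpha_i>t$ and $p_i=0$ when $\alpha_i<t$.

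## 3 Stationary teachers

Let $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ describe the teacher's information, including its own randomness. The pair $(z_n,\theta_n)$ is $\mathcal F_n$-measurable, is independent of $\mathcal F_{n-1}$, and has distribution $P\times U$.

A *teacher* requests labels at random steps $1=n_1<n_2<\cdots$. It delivers the label of $z'_k:=z_{n_k}$ at the end of step $n_k+D_k$, where $D_k\in\{0,1,\dots\}$. We require

$$\{n_k=n\}\in\mathcal F_{n-1},\qquad \{n_k+D_k=n\}\in\mathcal F_n .$$

Thus a request may depend on the whole past but not on the example requested. It follows that the *ghost examples* $z'_1,z'_2,\dots$ are i.i.d. with distribution $P$. A delay may depend on the example itself and on earlier and later examples, and labels may overtake each other.

Put $w_k=n_{k+1}-n_k$. We call the teacher *stationary* if the sequence $(z'_k,w_k,D_k)_{k\ge1}$ is stationary and ergodic, and

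$$\mu:=\mathbb Ew_1<\infty,\qquad \mathbb ED_1<\infty .$$

A teacher that reacts to the errors of the rTCM itself need not be stationary.

At step $n$ the rTCM is trained on the bag $B_n=\{z'_k:n_k+D_k<n\}$. Let $e_n$ be the indicator of an error at this step, and let $\mathrm{Err}_N=(e_1+\dots+e_N)/N$. The rTCM is *calibrated* if $\mathrm{Err}_N\to\delta$ in probability.

A *phase* is a measurable function $\lambda$ from $\mathbf Z$ to the unit circle $\mathbb T\subset\mathbb C$. Phases that agree $P$-almost everywhere are identified. The corresponding *checksum* of a bag is

$$\lambda(B)=\prod_{z\in B}\lambda(z).$$

A *checksum machine* is an rTCM with

$$A(B,z)=\sigma\Big(\sum_{\zeta\in B}\varphi(\zeta)\Big),$$

where $\varphi$ is a measurable map into a compact metrisable abelian group and $\sigma$ is continuous. The counterexample of [9] is the *parity machine*, with $\mathbf Z=\{0,1\}$ and $A(B,z)=\sum_{\zeta\in B}\zeta\bmod2$.

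**Example.** Let $P$ be uniform on $\mathbf Z=\mathbb Z/q\mathbb Z$, with $q\ge2$. The teacher requests every label and adds it to a counter modulo $q$, whose initial value is uniform. It delivers all outstanding labels whenever the counter is 0. This teacher is stationary, with mean delay $q-1$.

Let $A(B,z)$ be the indicator that $B$ sums to 0. If the counter starts at 0, every $B_n$ sums to 0. The new example then has score 1, as do about $1/q$ of the training examples, so the frequency of errors tends to $\min(1,q\delta)$. For $\delta=5\%$ and $q=20$ it tends to $100\%$, although every label is delivered.

Our main result says that every failure is of this kind.

**Theorem 1** *For a stationary teacher, consider the condition*

$$\frac1N\sum_{n=1}^N\lambda(B_n)\to0\quad\text{in probability, for every non-constant phase }\lambda. \tag{3}$$

- *If (3) holds, every rTCM is calibrated. Moreover, $\sup_A\mathbb E|\mathrm{Err}_N-\delta|\to0$.*
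- *If (3) fails, there are a checksum machine and $\varepsilon>0$ such that $\liminf_N\mathbb P\{\mathrm{Err}_N>\delta+\varepsilon\}>0$.*

**Corollary 1** *Suppose a stationary teacher can be represented as*

$$(w_k,D_k)=\Psi\big((z'_{k+j},v_{k+j})_{j\in\mathbb Z}\big),$$

*where $\Psi$ is measurable, $(z'_j)_{j\in\mathbb Z}$ is i.i.d., and $(v_j)$ is a stationary sequence independent of $(z'_j)$. Then every rTCM is calibrated.*

For instance, let every label be requested and let the mean delay be finite. The corollary covers delays that are arbitrary randomised functions of the example. It also covers stationary work-conserving single-server queues of load less than one, with service times and priorities depending on the examples, because the state of such a queue is a function of its past inputs.

The next theorem fixes the machine instead of the teacher. Let $S_k=\{z'_1,\dots,z'_k\}$. The distribution of $(S_k)$ does not depend on the teacher.

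**Theorem 2** *An rTCM is calibrated under every stationary teacher if and only if*

$$\frac1K\sum_{k=1}^K\lambda(S_k)\big(d(S_k)-\delta\big)\to0\quad\text{in probability, for every non-constant phase }\lambda. \tag{4}$$

Condition (4) is strictly weaker than training-conditional validity, which asks that $d(S_k)\to\delta$ in probability. An example is given in §7.

For a fixed set $M\subset\mathbb N$, let $B_n^M$ and $S_k^M$ be the bags $B_n$ and $S_k$ without the examples $z'_j$, $j\in M$. An rTCM *discards* $M$ if it is trained on $B_n^M$. For this it has to know which labels have been requested.

**Theorem 3** *Let $M=\{m_1<m_2<\cdots\}$ have density zero.*

- *If $m_{j+1}/m_j\to1$, then for every $P$, every rTCM that discards $M$ is calibrated under every stationary teacher.*
- *Otherwise, the parity machine that discards $M$ is not calibrated under the distribution and teacher of the Example with $q=2$.*

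For instance, it suffices to discard the labels with numbers $\lceil e^{\sqrt j}\rceil$. These are about $\ln^2K$ of the first $K$ labels.

## 4 Reduction to a checksum

Only ghost examples matter from now on, so we write $z_k$ for $z'_k$. We put

$$\operatorname{Av}\xi_k=\frac1K\sum_{k=1}^K\xi_k,\qquad K=\lceil N/\mu\rceil .$$

The sign $\approx$ means that the difference of the two sides tends to 0 in $L^1$, uniformly in the function $h$ or in the rTCM involved. In §§4–6, $o(1)$ has the same meaning. Integrals over a compact group are with respect to its Haar probability measure.

**Theorem 4** *For every stationary teacher there exist a compact metrisable abelian group $\Gamma$, a measurable map $\varphi:\mathbf Z\to\Gamma$, a probability density $\rho$ on $\Gamma$ and, on an extension of the probability space, a Haar-distributed $\gamma_0$ independent of $(z_k)$, with the following properties. The stationary sequence*

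$$\gamma_k=\gamma_0+\varphi(z_1)+\dots+\varphi(z_k)$$

*is ergodic. For every $M\subset\mathbb N$ of density zero, possibly empty,*

$$\frac1N\sum_{n=1}^Nh(B_n^M)\approx\operatorname{Av}\rho(\gamma_k)\,h(S_k^M)$$

*uniformly in measurable complex functions $h$ of a bag with $|h|\le1$.*

In words, the teacher is equivalent to one that has no delays and stays at the $k$th bag for a time proportional to $\rho(\gamma_k)$.

We will repeatedly use an elementary estimate.

**Lemma 1** *Suppose $\mathbb E|\xi_k|^2\le C$ and $|\mathbb E\xi_l\bar\xi_k|\le a_{l-k}$ for $k<l$, where $\operatorname{Av}a_k\to0$. Then*

$$\mathbb E|\operatorname{Av}\xi_k|^2\le C/K+2\operatorname{Av}a_k\to0.$$

**Proof** Expand the square. ∎

Extend $(z_k,w_k,D_k)$ to a two-sided stationary ergodic sequence on its canonical space. Let $T$ be the shift, so that $z_k\circ T=z_{k+1}$. Define

$$\mathcal Z=\sigma(z_j:j\in\mathbb Z),\qquad \mathcal G_k=\sigma\big(z_j,\ w_j,\ \min(D_j,w_j+\dots+w_k):\ j\le k\big).$$

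The $\mathcal G_k$ increase and are shifts of one another. In the original protocol, the generators of $\mathcal G_k$ with $j\ge1$ are known at the stopping time $n_{k+1}-1$, so $z_{k+1}$ is independent of them. By stationarity, $z_{k+1}$ is independent of $\mathcal G_k$. Hence the whole sequence $(z_j)_{j>k}$ is independent of $\mathcal G_k$.

Let $I\subset\{0,1,\dots\}$ be finite. It will be the set of ages of the outstanding labels. For $L$ greater than all elements of $I$, let $\mathcal E^I_L$ be generated by $\mathcal G_{-L}$ and by the symmetric functions of

$$(z_{-i}:\ 0\le i<L,\ i\notin I).$$

These $\sigma$-algebras decrease as $L$ grows. Denote their intersection by $\mathcal E^I$, and put $H=L^2(\mathcal E^\emptyset)$. This is a separable complex Hilbert space.

**Lemma 2**

*(a) $\mathcal E^I$ is independent of $\mathcal Z$.*

*(b) If $r\ge1$ exceeds all elements of $I$, then $L^2(\mathcal E^I)$ lies in the closed span of the products $(f\circ T^{-r})\,u(z_{-r+1},\dots,z_0)$, with $f\in H$ and $u$ bounded.*

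**Proof** (a) Let $u_0,\dots,u_{m-1}$ be bounded functions, where $m$ exceeds all elements of $I$, and let $L>m$. Given $\mathcal E^I_L$, the $z_{-i}$ with $i\in I$ are i.i.d. with distribution $P$. Independently of them, the other $z_{-i}$ with $i<m$ are drawn without replacement from a bag of size $L-|I|$. By the law of large numbers,

$$\mathbb E\Big(\prod_{i<m}u_i(z_{-i})\Bigm|\mathcal E^I_L\Big)\to\prod_{i<m}\int u_i\,dP\qquad(L\to\infty).$$

By reverse martingale convergence, the limit is the conditional expectation given $\mathcal E^I$. So $\mathcal E^I$ is independent of $(z_j)_{j\le0}$. Both are $\mathcal G_0$-measurable, and $(z_j)_{j>0}$ is independent of $\mathcal G_0$.

(b) For $L>r$ let $H_L=\{f\circ T^{-r}:f\in L^2(\mathcal E^\emptyset_{L-r})\}$, a subspace of $L^2(\mathcal G_{-r})$. Since $(z_{-r+1},\dots,z_0)$ is independent of $\mathcal G_{-r}$, we have $L^2(\mathcal E^I_L)\subseteq H_L\otimes L^2(P^r)$. Expansion in an orthonormal basis of $L^2(P^r)$ shows that

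$$\bigcap_L\big(H_L\otimes L^2(P^r)\big)=\Big(\bigcap_LH_L\Big)\otimes L^2(P^r).\qquad∎$$

We now construct the group. Let $\Lambda$ be the set of phases $\lambda$ for which

$$F\circ T=\lambda(z_1)F \tag{5}$$

has a non-zero solution $F\in L^2(\mathcal G_0)$. By ergodicity, $|F|$ is constant and $F$ is unique up to a constant factor. We normalise so that $|F|=1$. Since

$$F=(F\circ T^{-L})\,\lambda(z_{-L+1})\cdots\lambda(z_0)\qquad\text{for every }L,$$

we have $F\in H$.

Products and conjugates of solutions are solutions, so $\Lambda$ is a group. Taking expectations in (5) gives $\mathbb EF=\mathbb EF\int\lambda\,dP$, whence $\mathbb EF=0$ for $\lambda\ne1$. Solutions for different phases are therefore orthogonal, and $\Lambda$ is countable.

The normalised solutions form an abelian group whose quotient by the constants $\mathbb T$ is $\Lambda$. Since $\mathbb T$ is divisible, it is a direct factor. We can thus choose solutions $F_\lambda$ with $F_{\lambda\lambda'}=F_\lambda F_{\lambda'}$.

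Let $\Gamma$ be the dual of the discrete group $\Lambda$, written additively. Its characters are $\chi_\lambda$, $\lambda\in\Lambda$. As $\Lambda$ is countable, the equations

$$\chi_\lambda(\gamma_0)=F_\lambda,\qquad\chi_\lambda(\varphi(z))=\lambda(z)\qquad(\lambda\in\Lambda)$$

define $\gamma_0$ and $\varphi$ outside null sets, on which we set them to 0. By (5), the ergodic sequence $\gamma_k:=\gamma_0\circ T^k$ satisfies $\gamma_k=\gamma_{k-1}+\varphi(z_k)$. The element $\gamma_0$ is Haar-distributed because $\mathbb EF_\lambda=0$ for $\lambda\neq1$. It is independent of $\mathcal Z$ by Lemma 2(a).

The next lemma is the central step. It shows that nothing in $H$ beyond $\gamma_0$ can stay correlated with the data.

**Lemma 3** *If $f\in H$ and $\mathbb E(f\mid\gamma_0)=0$, then*

$$a_l:=\mathbb E\big|\mathbb E\big((f\circ T^l)\bar f\bigm|\mathcal Z\big)\big|$$

*satisfies $\operatorname{Av}a_k\to0$.*

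**Proof** We first represent the shift by commuting isometries. Let $g\in H$. By Lemma 2(b) with $I=\emptyset$ and $r=1$, we can regard $g\circ T$ as an $H$-valued function of $z_1$. By Lemma 2(a),

$$\mathbb E\big((g\bar g')\circ T\bigm|z_1\big)=\langle g,g'\rangle\qquad(g,g'\in H).$$

Applying this to a countable orthonormal basis, we obtain a measurable family of linear isometries $V_z$ of $H$ such that $g\circ T=V_{z_1}g$. By iteration,

$$g\circ T^l=V^{(l)}g,\qquad V^{(l)}:=V_{z_1}\cdots V_{z_l}.$$

Since $g$ is $\mathcal E^\emptyset_2$-measurable, $g\circ T^2$ is symmetric in $(z_1,z_2)$. Hence $V_zV_{z'}=V_{z'}V_z$ for almost all pairs $(z,z')$. Lemma 2(a) also gives

$$\mathbb E\big((f\circ T^l)\bar f\bigm|\mathcal Z\big)=\langle V^{(l)}f,f\rangle .$$

The map $\Phi(R)=\int V_zRV_z^*\,P(dz)$ is a contraction of the Hilbert space of Hilbert–Schmidt operators on $H$. Let $R_0g=\langle g,f\rangle f$. By the mean ergodic theorem for contractions, $\operatorname{Av}\Phi^k(R_0)$ converges to a positive Hilbert–Schmidt operator $R$ with $\Phi(R)=R$. For every $g\in H$,

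$$\langle Rg,g\rangle=\lim_{K\to\infty}\operatorname{Av}\mathbb E|\langle V^{(k)}f,g\rangle|^2. \tag{6}$$

By (6) with $g=f$ and the Cauchy–Schwarz inequality, it is enough to prove that $R=0$.

The operators $V_zRV_z^*$ have the same Hilbert–Schmidt norm as their mean $R$, so they equal $R$ for almost all $z$. Multiplying on the right by $V_z$ gives $V_zR=RV_z$.

Suppose $R\ne0$. Then $R$ has a positive eigenvalue with a finite-dimensional eigenspace $E$, and almost every $V_z$ restricts to a unitary operator on $E$. By continuity, all operators in the support of the distribution of $V_z|_E$ commute. They therefore have a common unit eigenvector $F\in E$:

$$V_zF=\lambda(z)F\quad\text{almost everywhere},\qquad\lambda(z)=\langle V_zF,F\rangle\in\mathbb T.$$

This is equation (5). So $F$ is a multiple of $\chi_\lambda(\gamma_0)$, and $\langle f,F\rangle=0$. But then

$$|\langle V^{(k)}f,F\rangle|=|\langle V^{(k)}f,V^{(k)}F\rangle|=|\langle f,F\rangle|=0 .$$

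By (6), $\langle RF,F\rangle=0$, which contradicts the choice of $E$. ∎

Fix $M$ of density zero. For $|h|\le1$, let $h^I_k$ be the value of $h$ on the bag

$$\{z_j:\ 1\le j\le k,\ j\notin M,\ k-j\notin I\},$$

and let $h_k=h^\emptyset_k=h(S^M_k)$. For any $r\geq1$ exceeding all elements of $I$, put

$$\gamma^I:=\gamma_0-\sum_{i\in I}\varphi(z_{-i})=\gamma_{-r}+\sum_{0\le i<r,\ i\notin I}\varphi(z_{-i}).$$

The second expression shows that $\gamma^I$ is Haar-distributed and $\mathcal E^I$-measurable.

**Lemma 4** *Let $g\in L^1(\mathcal G_0)$, and define $\rho_{g,I}$ by $\mathbb E(g\mid\gamma^I)=\rho_{g,I}(\gamma^I)$. Then*

$$\operatorname{Av}(g\circ T^k)\,h^I_k\approx\operatorname{Av}\rho_{g,I}(\gamma_k)\,h_k .$$

**Proof** Both sides are linear in $g$ and have $L^1$ norm at most $\|g\|_1$. So we may assume that $g$ is bounded. Write $g=g_1+g_2+g_3$, where

$$g_1=g-\mathbb E(g\mid\mathcal E^I),\qquad g_2=\mathbb E(g\mid\mathcal E^I)-\mathbb E(g\mid\gamma^I),\qquad g_3=\rho_{g,I}(\gamma^I).$$

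*The term $g_1$.* Let $\xi_k=(g_1\circ T^k)h^I_k$ and fix a large $L$. Suppose that $l-k\ge L$ and $M\cap(l-L,l]=\emptyset$. Then $(h^I_l\bar\xi_k)\circ T^{-l}$ is $\mathcal E^I_L$-measurable, so

$$|\mathbb E\xi_l\bar\xi_k|\le\|g_1\|_\infty\,\mathbb E\big|\mathbb E(g_1\mid\mathcal E^I_L)\big|.$$

The number of other pairs $k\le l\le K$ is $o(K^2)$. The right-hand side tends to 0 as $L\to\infty$. Therefore $\operatorname{Av}\xi_k\approx0$.

*The term $g_2$.* For bounded functions $b$ and $u$, Lemma 2(a) gives

$$\mathbb E\big(g_2\,b(\gamma^I)\,u(z_{-r+1},\dots,z_0)\big)=\mathbb E\big(g_2\,b(\gamma^I)\big)\,\mathbb Eu=0 .$$

Thus $g_2$ is orthogonal to all square-integrable functions of $(\gamma^I,z_{-r+1},\dots,z_0)$. These are exactly the square-integrable functions of $(\gamma_{-r},z_{-r+1},\dots,z_0)$. By Lemma 2(b), $g_2$ is then an $L^2$ limit of finite sums of products

$$g'=(f\circ T^{-r})\,u(z_{-r+1},\dots,z_0),$$

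with $u$ bounded and $f$ as in Lemma 3.

For such a product let $\xi_k=(g'\circ T^k)h^I_k$. Apart from the shifts of $f$, all factors of $\xi_l\bar\xi_k$ are $\mathcal Z$-measurable. Hence $|\mathbb E\xi_l\bar\xi_k|\le\|u\|_\infty^2a_{l-k}$. Lemmas 1 and 3 give $\operatorname{Av}\xi_k\approx0$. By approximation, the same holds with $g_2$ in place of $g'$.

*The term $g_3$.* If $k>r$ and $M\cap(k-r,k]=\emptyset$, put

$$\xi_k=(g_3\circ T^k)h^I_k-\rho_{g,I}(\gamma_{k-|I|})\,h_{k-|I|}.$$

For the other $k$, which form a set of density zero, put $\xi_k=0$. The two terms are the same function of $\gamma_{k-r}$, of $S^M_{k-r}$, and of $r-|I|$ further examples, which are i.i.d. and independent of $\mathcal G_{k-r}$. So $\mathbb E(\xi_k\mid\mathcal G_{k-r})=0$. Since $\xi_k$ is $\mathcal G_k$-measurable, Lemma 1 applies with $a_l=0$ for $l\ge r$. Finally, shifting $k$ by $|I|$ changes a bounded average by $O(1/K)$. ∎

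**Proof of Theorem 4** Consider step $n_k+t+1$, where $0\le t<w_k$. The label of $z_j$, $j\le k$, is outstanding at this step exactly when $D_j>w_j+\dots+w_{k-1}+t$. Accordingly, define

$$I_t=\{i\ge0:\ D_{-i}>w_{-i}+\dots+w_{-1}+t\},\qquad g_I=\#\{t:\ 0\le t<w_0,\ I_t=I\}.$$

Each $g_I$ is $\mathcal G_0$-measurable. Since all $w_j\ge1$ and $\sum_i\mathbb P\{D_{-i}>i\}<\infty$, the sets $I_t$ are almost surely finite. Hence $\sum_Ig_I=w_0$, the sum being over finite sets $I$, and

$$\sum_{n=2}^{n_{K+1}}h(B^M_n)=\sum_I\sum_{k=1}^K(g_I\circ T^k)\,h^I_k .$$

By the ergodic theorem, $n_{K+1}/N\to1$ in $L^1$. Divide by $N$ and apply Lemma 4 to each $I$. Summation over $I$ is justified by $\sum_I\mathbb Eg_I=\mu<\infty$. This proves the theorem with $\rho=\mu^{-1}\sum_I\rho_{g_I,I}$. ∎

## 5 Proof that the checksum condition is sufficient

The training bag at step $n$ is $\mathcal F_{n-1}$-measurable. So, for an rTCM that discards $M$, the variables $e_n-d(B^M_n)$ are bounded martingale differences. Lemma 1 and Theorem 4 give

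$$\mathrm{Err}_N-\delta\approx\frac1N\sum_{n=1}^N\big(d(B^M_n)-\delta\big)\approx\operatorname{Av}\rho(\gamma_k)\big(d(S^M_k)-\delta\big). \tag{7}$$

In this section and the next, $M=\emptyset$. We first express condition (3) in terms of $\rho$. For $\lambda\in\Lambda$ put $\hat\rho(\lambda)=\int\rho\chi_\lambda\,d\gamma$.

**Lemma 5** *The following are equivalent:*

*(a) condition (3);*

*(b) $\hat\rho(\lambda)=0$ for every non-constant $\lambda\in\Lambda$;*

*(c) $\rho(\gamma-\varphi(z))$ is almost everywhere equal to a function of $\gamma$ alone.*

**Proof** By Theorem 4, the average in (3) can be replaced by $\operatorname{Av}\rho(\gamma_k)\lambda(S_k)$.

If $\lambda\in\Lambda$, then $\lambda(S_k)=\bar F_\lambda\chi_\lambda(\gamma_k)$. By the ergodic theorem, the limit is $\bar F_\lambda\hat\rho(\lambda)$.

If $\lambda\notin\Lambda$, the limit is 0. To see this, approximate $\rho$ in $L^1$ by linear combinations of characters $\chi_{\lambda'}$. Each character contributes $F_{\lambda'}\operatorname{Av}\nu(S_k)$, where $\nu=\lambda\lambda'\ne1$. For constant $\nu$, this is the average of a geometric progression and tends to 0. For non-constant $\nu$, we have $|\int\nu\,dP|<1$, and Lemma 1 applies with $a_l=|\int\nu\,dP|^l$. Thus (a) and (b) are equivalent.

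Finally,

$$\int\rho(\gamma-\varphi(z))\chi_\lambda(\gamma)\,d\gamma=\hat\rho(\lambda)\lambda(z).$$

These countably many coefficients determine the function $\rho(\cdot-\varphi(z))$. They are all almost surely constant in $z$ exactly when (b) holds. ∎

The next lemma compares averaging over a new example with averaging over the old ones.

**Lemma 6** *Uniformly in measurable functions $u$ bounded by a given constant,*

$$\operatorname{Av}\int u(\gamma_0,S_k,z)\,P(dz)\approx\operatorname{Av}\frac1k\sum_{i=1}^ku(\gamma_0,S_k-z_i,z_i).$$

**Proof** Let $u_k=u(\gamma_0,S_{k-1},z_k)$. The variables

$$u_k-\int u(\gamma_0,S_{k-1},z)\,P(dz)$$

are martingale differences. Given $\gamma_0,S_k,z_{k+1},z_{k+2},\dots$, the example $z_k$ is a uniformly chosen member of $S_k$. So the variables

$$u_k-\frac1k\sum_{i=1}^ku(\gamma_0,S_k-z_i,z_i)$$

are reverse martingale differences. Both sequences are orthogonal. Apply Lemma 1 to each, subtract, and shift $k$ by one in the integrals. ∎

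For real $\sigma\in L^1(\Gamma)$ define

$$\psi_\sigma(\gamma)=\min_t\Big\{\delta t+\int\big(\sigma(\gamma-\varphi(z))-t\big)^+P(dz)\Big\},\qquad W(\sigma)=\int\psi_\sigma\,d\gamma .$$

For almost every $\gamma$ the minimum is finite and is attained at a $(1-\delta)$-quantile. By Fubini's theorem, $|W(\sigma)-W(\sigma')|\le\|\sigma-\sigma'\|_1$.

Let $\ell(v)=(1-\delta)v^++\delta(-v)^+$, so that $\delta t+(x-t)^+=\delta x+\ell(x-t)$. Then

$$W(\rho)=\delta+\int\min_t\int\ell\big(\rho(\gamma-\varphi(z))-t\big)\,P(dz)\,d\gamma .$$

Since $\ell(v)>0$ for $v\ne0$, Lemma 5 shows that

$$W(\rho)\ge\delta,\quad\text{with equality if and only if (3) holds.} \tag{8}$$

We can now prove the first part of Theorem 1. Fix $\varepsilon>0$ and a continuous real $\sigma$ with $\|\rho-\sigma\|_1<\varepsilon$. Put

$$\beta_{k,i}=\sigma(\gamma_k-\varphi(z_i)),\qquad p_{k,i}=p(S_k-z_i,z_i).$$

By the ergodic theorem, $\operatorname{Av}\rho(\gamma_k)\to1$ and $\operatorname{Av}|\rho-\sigma|(\gamma_k)\to\|\rho-\sigma\|_1$. Combine this with (7) and with Lemma 6 for

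$$u(\gamma,B,z)=\sigma\Big(\gamma+\sum_{\zeta\in B}\varphi(\zeta)\Big)p(B,z).$$

We obtain

$$\Big|\mathrm{Err}_N-\operatorname{Av}\frac1k\sum_{i=1}^k\beta_{k,i}\,p_{k,i}\Big|\le\varepsilon+o(1). \tag{9}$$

The functions $z\mapsto(\sigma(\gamma-\varphi(z))-t)^+$, with $\gamma\in\Gamma$ and $|t|\le\|\sigma\|_\infty$, form a compact set in the supremum norm. The law of large numbers therefore holds uniformly over them. The minima over $t$ are attained in this range, so

$$\operatorname{Av}\min_t\Big\{\delta t+\frac1k\sum_{i=1}^k(\beta_{k,i}-t)^+\Big\}\approx\operatorname{Av}\psi_\sigma(\gamma_k)\approx W(\sigma). \tag{10}$$

By (2), (9) and (10), $\mathrm{Err}_N\le W(\rho)+2\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary,

$$\sup_A\mathbb E\big(\mathrm{Err}_N-W(\rho)\big)^+\to0. \tag{11}$$

Under (3), we have $W(\rho)=\delta$ by (8).

The only property of $p$ used here is (1). The same argument therefore applies to $1-e_n$, $1-p$ and $1-\delta$, and gives $\sup_A\mathbb E(\delta-\mathrm{Err}_N)^+\to0$. This proves the first part of Theorem 1.

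**Proof of Corollary 1** By Lemma 5, it suffices to show that every $\lambda\in\Lambda$ is constant. The solution $F_\lambda$ is a function of the sequences $(z_j)$ and $(v_j)$. Let $F'$ be its conditional expectation given all the $v_j$ and $z_{-r},\dots,z_r$. Then $|F'|\le1$, and $\|F_\lambda-F'\|_2<\varepsilon$ for large $r$.

For $L=2r+2$, the product

$$\lambda(z_1)\cdots\lambda(z_L)=(F_\lambda\circ T^L)\bar F_\lambda$$

is within $2\varepsilon$ in $L^2$ of $(F'\circ T^L)\bar F'$, which does not involve $z_{r+1}$. The squared distance from this product to the space of functions not involving $z_{r+1}$ is $1-|\int\lambda\,dP|^2$. Letting $\varepsilon\to0$ gives $|\int\lambda\,dP|=1$, so $\lambda$ is constant. ∎

## 6 Proof that the checksum condition is necessary

Keep $\varepsilon$ and $\sigma$ as in (9), and take the checksum machine

$$A(B,z)=\sigma\Big(\sum_{\zeta\in B}\varphi(\zeta)\Big).$$

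It regards an example as strange if the teacher tends to linger on the bag of the remaining examples. Its scores on $S_k$ are

$$\alpha_{k,i}=\sigma(\gamma_k-\gamma_0-\varphi(z_i)).$$

Since $\sigma$ is uniformly continuous, there is an open neighbourhood $O$ of 0 such that $\gamma_0\in O$ implies $|\alpha_{k,i}-\beta_{k,i}|\le\varepsilon$ for all $k$ and $i$. The event $\{\gamma_0\in O\}$ has positive probability.

Inequality (2) is an equality for the scores $\alpha_{k,i}$. Replacing them by $\beta_{k,i}$ changes each side by at most $\varepsilon$ on this event. So (9) and (10) give

$$\mathrm{Err}_N\ge W(\sigma)-3\varepsilon-o(1)\ge W(\rho)-4\varepsilon-o(1)\qquad\text{on }\{\gamma_0\in O\}.$$

Consequently,

$$\liminf_{N\to\infty}\mathbb P\{\mathrm{Err}_N>W(\rho)-5\varepsilon\}>0. \tag{12}$$

If (3) fails, then $W(\rho)>\delta$ by (8). Choosing $6\varepsilon<W(\rho)-\delta$ completes the proof of Theorem 1. ∎

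Relations (11) and (12) say more than the theorem. For a given stationary teacher, $W(\rho)$ is the supremum of the error frequencies that an rTCM can exceed with non-vanishing probability, and checksum machines come arbitrarily close to it.

## 7 Proofs of Theorems 2 and 3

Let $M$ have density zero. In (7), approximate $\rho$ in $L^1$ by linear combinations of characters. Since $\chi_\lambda(\gamma_k)=F_\lambda\lambda(S_k)$, an rTCM that discards $M$ is calibrated under every stationary teacher provided that, for every phase $\lambda$,

$$\operatorname{Av}\lambda(S_k)\big(d(S^M_k)-\delta\big)\to0\quad\text{in probability.} \tag{13}$$

For a constant phase $\lambda=c$, relation (13) always holds. Indeed, enumerate $\mathbb N\setminus M$ as $k_1<k_2<\cdots$, and put $k_0=0$. Apply Lemma 6 to the i.i.d. sequence $(z_{k_i})$ and the function $c^{k_{|B|}}(p(B,z)-\delta)$. The right-hand side of the lemma vanishes by (1), and the terms of (13) with $k\in M$ are negligible.

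**Proof of Theorem 2** Sufficiency is the case $M=\emptyset$ of the preceding remarks.

For necessity, fix a non-constant phase $\lambda$. Let $\eta_0$ be Haar-distributed on the closed subgroup of $\mathbb T$ generated by the essential range of $\lambda$, independently of the examples. The random walk $\eta_k=\eta_0\lambda(S_k)$ is stationary, and it is ergodic because its steps generate the group.

For $c\in\{1,\mathrm i\}$, consider the teacher that has no delays and uses fresh randomness to choose

$$w_k=\begin{cases}2&\text{with probability }(1+\operatorname{Re}c\eta_k)/2,\\1&\text{otherwise.}\end{cases}$$

The sequence $(z_k,w_k)$ is obtained from $(\eta_k)$ and independent i.i.d. noise, so this teacher is stationary. Moreover, $n_{K+1}/K\to3/2$ almost surely. Calibration and the first relation in (7) therefore give

$$\operatorname{Av}w_k\big(d(S_k)-\delta\big)\to0\quad\text{in probability.}$$

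By Lemma 1, we may replace $w_k$ by its conditional mean $(3+\operatorname{Re}c\eta_k)/2$. The constant term is negligible by (13) for the phase 1. Taking both values of $c$, we obtain $\operatorname{Av}\eta_k(d(S_k)-\delta)\to0$. Dividing by $\eta_0$ gives (4). ∎

**Proof of Theorem 3** Suppose that $m_{j+1}/m_j\to1$. Let $\lambda$ be non-constant, and let $\xi_k$ be the $k$th term in (13). The values $d(S^M_k)$ do not involve the discarded examples. Integrating out those with numbers in $(k,l]$ gives

$$|\mathbb E\xi_l\bar\xi_k|\le\Big|\int\lambda\,dP\Big|^{\#(M\cap(k,l])}\qquad(k<l).$$

The longest interval in $[1,K]$ that avoids $M$ has length $o(K)$. So the exponent tends to infinity uniformly over the pairs $k<l\le K$ with $l-k\ge\varepsilon K$. Hence $\limsup_K\mathbb E|\operatorname{Av}\xi_k|^2\le2\varepsilon$ for every $\varepsilon>0$. This proves (13) and the first part of the theorem.

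For the second part, take the Example with $q=2$ and the parity machine. Put $\kappa=\min(\delta,1-\delta)$. Almost surely, the proportion of ones in $B^M_n$ tends to $1/2$, and so does the proportion of scores equal to 1. The score of the new example is the parity of the training bag. Therefore, almost surely,

$$d(B^M_n)-\delta=\begin{cases}\kappa+o(1)&\text{if }B^M_n\text{ has an odd sum},\\-\kappa+o(1)&\text{if it has an even sum.}\end{cases} \tag{14}$$

For $m_j+D_{m_j}<n\le m_{j+1}$, we have $B_n=S_k$ for some $k\in[m_j,m_{j+1})$ at which the counter is 0. The sum of $B^M_n$ is then congruent modulo 2 to the initial value of the counter plus $z_{m_1}+\dots+z_{m_j}$. So the sign in (14) is the same throughout this range of $n$, and

$$\Big|\sum_{m_j<n\le m_{j+1}}\big(d(B^M_n)-\delta\big)\Big|\ge(\kappa-o(1))(m_{j+1}-m_j)-2D_{m_j}.$$

If the machine is calibrated, the left-hand side is $o(m_{j+1})$ in probability, by (7). Since $\mathbb ED_{m_j}=1$, it follows that $m_{j+1}-m_j=o(m_{j+1})$, that is, $m_{j+1}/m_j\to1$. This last step is the argument of [9, §5]. ∎

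**Remark** To see that (4) does not imply training-conditional validity, let $P$ be uniform on $\{0,1\}$. Fix a binary sequence $(t_k)$ with $\operatorname{Av}(-1)^{t_k}c^k\to0$ for every $c\in\mathbb T$, such as the Thue–Morse sequence. Let

$$A(B,z)=\Big(t_{|B|}+\sum_{\zeta\in B}\zeta\Big)\bmod2.$$

As in (14), $|d(S_k)-\delta|\to\kappa$. The average in (4) equals $-\kappa\operatorname{Av}(-1)^{t_k}\nu(S_k)+o(1)$, where $\nu(z)=(-1)^z\lambda(z)$. It tends to 0 by the choice of $(t_k)$ if $\nu$ is constant, and by Lemma 1 otherwise.

## 8 Sparse feedback

A stationary teacher labels a positive fraction of the examples. Theorem 1 extends to feedback that thins out at any monotone sub-exponential rate.

Let $b_1\le b_2\le\cdots$ be positive integers, and put $C_k=b_1+\dots+b_k$. *Slow down* a stationary teacher by inserting $b_k-1$ extra steps before each step $n\in(n_k,n_{k+1}]$. At the extra steps the rTCM uses the bag $B_n$ to predict fresh examples, which the teacher ignores.

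**Proposition 1** *If $C_k/C_{k-1}\to1$, then Theorem 1 holds for the slowed-down teacher. Condition (3) holds for it if and only if it holds for the original teacher.*

**Proof** Redefine $\operatorname{Av}\xi_k$ as $C_K^{-1}\sum_{k\le K}b_k\xi_k$, where $K$ is the least integer with $\mu C_K\ge N$. For $M=\emptyset$, §§4–6 use four properties of $\operatorname{Av}$:

- the convergence in Lemma 1;
- the $L^1$ ergodic theorem;
- a bounded shift of $k$ has a negligible effect on a bounded sequence, which also gives $\operatorname{Av}c^k\to0$ for $c\in\mathbb T\setminus\{1\}$;
- a sequence tending to 0 has averages tending to 0.

For ordinary averages over an interval, each property holds as the length of the interval grows, uniformly in its position. Since $(b_k)$ is non-decreasing, the new average is a mixture of ordinary averages over the intervals $[j,K]$. The intervals of length at most $L$ have total weight at most $Lb_K/C_K$, which tends to 0. So all four properties persist.

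In the proof of Theorem 4, the $k$th term now has weight $b_k$. The number of steps up to the $(K+1)$th request is $1+\sum_{k\le K}b_kw_k$, and its ratio to $N$ tends to 1 in $L^1$. Hence Theorem 4 with $M=\emptyset$ holds with the same $\Gamma$, $\varphi$ and $\rho$, and §§5–6 apply unchanged. ∎
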